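# A SHORT PROOF OF CHUNG'S LIMIT THEOREM FOR THE ROBBINS–MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Chung [1] proved that the normalized error of the Robbins–Monro procedure, for suitable steps, is asymptotically normal with convergence of all moments. He treated two cases: bounded observations, and a regression function lying between two lines of positive slope with errors having bounded moments of every order. In both, the regression function has a positive derivative at the root and stays away from the target level elsewhere, and the variance is positive and continuous at the root. For the moments, the starting point is taken bounded in the first case and with all moments finite in the second.

We give one short proof for both cases. After a hyperbolic sine substitution the first case obeys the same moment recursion as the second, and this recursion yields both the boundedness of the moments and their limits. In the bounded case the proof also covers the steps $c/n$ with $2cM'(\theta)>1$, for which the order of the moments was left open in [1].

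**2. Introduction.** An observation $Y(x)$ made at level $x$ has mean $M(x)$ and variance $v(x)$. To find the root $\theta$ of $M(x)=\alpha$, Robbins and Monro [2] put
$$x_{n+1}=x_n+a_n(\alpha-y_n),$$
where, given the past, $y_n$ is distributed as $Y(x_n)$. Write $\alpha_1=M'(\theta)$ and $\sigma^2=v(\theta)$.

The main result of [1] consists of its Theorems 6 and 9. Theorem 6 concerns bounded observations and $a_n=n^{-(1-\epsilon)}$, with $\epsilon$ in a subinterval of $(0,\frac12)$ that depends on the problem. It says that all moments of $n^{(1-\epsilon)/2}(x_n-\theta)$ tend to those of $N(0,\sigma^2/2\alpha_1)$. Theorem 9 concerns the quasi-linear case and $a_n=c/n$ with $2Kc>1$, where $K=\inf_{x\ne\theta}(M(x)-\alpha)/(x-\theta)$. It says the same of $n^{1/2}(x_n-\theta)$ and $N(0,\sigma^2c^2/(2\alpha_1c-1))$.

Chung reaches Theorem 6 through four lemmas and five preliminary theorems: an upper bound of the wrong order, a tail estimate, a lower bound, a ratio limit, and bounds of the right order. Theorem 9 takes two more preliminary theorems.

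Hodges and Lehmann [3] and Burkholder [4] extended the asymptotic normality. Sacks [5] derived it from a central limit theorem for dependent variables, and Fabian [6] from a recursion for characteristic functions; Renlund [7] gives a one-dimensional account of Fabian's proof. The proofs of Sacks and Fabian rely on almost sure convergence, known from Blum [8], and compare the process with a linear one. They give convergence in distribution, so the full theorem still requires a separate bound on every moment. For bounded drift such bounds were obtained by Gadat and Panloup [9] and Costa and Gadat [10], with more smoothness than Chung assumes and with steps $cn^{-s}$, $s<1$. Recent papers [11], [12] study rates of normal approximation in Wasserstein distances, which we do not consider.

The difficulty in the bounded case is that the relative drift $(M(x)-\alpha)/(x-\theta)$ vanishes at infinity. A change of coordinate removes it. For example, the equation $\dot x=-\tanh x$ has bounded drift, but $u=\sinh x$ satisfies $\dot u=-u$. We make this substitution in the procedure, normalize, and expand the $r$th power once. The resulting identity shows first that the moments are bounded and then that they converge. The proof uses none of Chung's preliminary theorems, and no almost sure convergence, truncation, comparison process or central limit theorem.

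Several ingredients are borrowed. The binomial expansion and the induction on the order of the moment are Chung's, and the lemma in Section 3 is a familiar form of his lemmas (compare [7], Lemma 1). Working with the normalized recursion is standard, as in [6] and [7]. The idea of compensating a bounded drift by an exponential weight appears in [9] and [10], which use Lyapunov functions such as $\Phi^qe^{\Phi}$ with $\Phi'=M-\alpha$. What we add is the use of an explicit change of variable in place of such a weight. It needs no smoothness of $M$ away from the root, it merges the two cases, and it lets one computation give the limits as well as the bounds.

The only result quoted is the method of moments ([13], Section 30): if every moment of a sequence of random variables tends to the corresponding moment of a normal law, then the sequence tends to that law in distribution. It is used only in the last line of the proof of Theorem 1, in Section 4. Section 5 reads Chung's orders of magnitude off the same identity. Formulas are numbered within sections, so that (4.6) means formula (6) of Section 4.

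**3. A lemma.** Here $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

LEMMA. *Let $b>0$, let $e$ be real, and let $\{u_n\}$ be a real sequence such that*
$$u_{n+1}\le(1-ba_n)u_n+a_n(e+o(1)).\tag{1}$$
*Then $\limsup u_n\le e/b$. If (1) holds with equality, then $u_n\to e/b$.*

PROOF. Fix $B>e/b$. From some index $N$ on, $ba_n<1$ and $u_{n+1}-B\le(1-ba_n)(u_n-B)$. Hence
$$u_{n+1}-B\le(u_N-B)\prod_{k=N}^n(1-ba_k)\to0.$$
This proves the first assertion. For the second, apply the first also to $-u_n$. ∎

**4. Both cases.** By translation we take $\theta=\alpha=0$. Then
$$x_{n+1}=x_n-a_ny_n,\qquad y_n=M(x_n)+\xi_n,$$
where, given the past, $\xi_n$ has mean $0$ and variance $v(x_n)$. The steps are $a_n=cn^{-s}$ with $c>0$ and $0<s\le1$. Put $\kappa=0$ if $s<1$ and $\kappa=1/(2c)$ if $s=1$, so that
$$(a_n/a_{n+1})^{1/2}=(1+1/n)^{s/2}=1+\kappa a_n+o(a_n).\tag{1}$$

ASSUMPTION (A). $M$ is Borel measurable, $M(0)=0$, and $xM(x)>0$ for $x\ne0$. The derivative $\alpha_1=M'(0)$ is finite and positive, and $\inf_{|x|>\delta}|M(x)|>0$ for each $\delta>0$.

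ASSUMPTION (B). $v$ is continuous at $0$, and $v(0)=\sigma^2>0$.

We also require one of the following.

ASSUMPTION (C1) (bounded case). There is a constant $K_1$ such that $|Y(x)|\le K_1$ almost surely for each $x$. The initial value $x_1$ is bounded, and $\kappa<\alpha_1$.

ASSUMPTION (C2) (quasi-linear case). There are constants with $\kappa<K\le M(x)/x\le K'$ for all $x\neq0$. For every $p>0$, both $\sup_xE|Y(x)-M(x)|^p$ and $E|x_1|^p$ are finite.

THEOREM 1. *Assume (A), (B), and either (C1) or (C2). Put $\tau^2=\sigma^2/(2(\alpha_1-\kappa))$. Then for each integer $r\ge1$,*
$$\lim_{n\to\infty}a_n^{-r/2}E[x_n^r]=\begin{cases}0,& r\text{ odd},\\ 1\cdot3\cdots(r-1)\,\tau^r,& r\text{ even},\end{cases}$$
*and $a_n^{-1/2}x_n$ tends in distribution to $N(0,\tau^2)$.*

PROOF. Every $O$ and $o$ below has a nonrandom bound, which may depend on $r$.

(i) *The substitution.* Put
$$g(x)=L^{-1}\sinh Lx\quad\text{under (C1)},\qquad g(x)=x\quad\text{under (C2)},$$
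and
$$\lambda(x)=\frac{g'(x)M(x)}{g(x)}-\kappa\quad(x\ne0),\qquad\lambda(0)=\alpha_1-\kappa.$$
In both cases $\lambda$ is continuous at $0$ and bounded. We claim that, for a suitable $L>0$,
$$\gamma:=\inf_x\lambda(x)>0.\tag{2}$$
Under (C2), $\gamma\ge K-\kappa$. Under (C1), the inequality $\tanh t\le\min(t,1)$ for $t>0$ gives
$$\lambda(x)+\kappa=\frac{L|M(x)|}{\tanh L|x|}\ge\max\Big\{\frac{M(x)}x,\;L|M(x)|\Big\}.$$
Fix $\beta\in(\kappa,\alpha_1)$. By (A), the first entry exceeds $\beta$ on some set $0<|x|\le\delta$, and the second exceeds $\beta$ on $|x|>\delta$ once $L$ is large. This proves (2).

We also have
$$g'(x)=1+O(|g(x)|),\qquad g(x_{n+1})=g(x_n)-a_ng'(x_n)y_n+O(a_n^2)(1+|g(x_n)|).\tag{3}$$
Under (C2) there are no error terms. Under (C1), use $1\le g'\le1+L|g|$ and the addition formula $g(x-h)=g(x)\cosh Lh-g'(x)g(h)$, with $h=a_ny_n=O(a_n)$.

(ii) *The recursion.* Put
$$z_n=a_n^{-1/2}g(x_n),\qquad m_n^{(r)}=E[z_n^r],\qquad w_n=(1+|z_n|)(1+|\xi_n|).$$
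All moments of $z_n$ are finite, since each $x_n$ is bounded under (C1) and $|x_{n+1}|\le(1+cK')|x_n|+c|\xi_n|$ under (C2). Conditioning on the past gives $E[w_n^r]=O(1)(1+E|z_n|^r)$.

Divide the second relation in (3) by $a_{n+1}^{1/2}$, and use (1) and $g'M=(\lambda+\kappa)g$. The two terms $\kappa a_nz_n$ cancel, leaving
$$z_{n+1}-z_n=-a_n\lambda(x_n)z_n-a_n^{1/2}g'(x_n)\xi_n+o(a_n)w_n.\tag{4}$$
Since $g'(x_n)=1+O(a_n^{1/2})|z_n|$, we have in particular
$$z_{n+1}-z_n=-a_n^{1/2}\xi_n+O(a_n)w_n.\tag{5}$$
Expand $z_{n+1}^r$ in powers of $z_{n+1}-z_n$. For the first power use (4), whose term in $\xi_n$ has conditional mean zero. By (5), the square is $a_n\xi_n^2+o(a_n)w_n^2$, and the $k$th power is $o(a_n)w_n^k$ for $k\ge3$. As $|z_n|\le w_n$, the errors total $o(a_n)w_n^r$. Taking expectations,
$$m_{n+1}^{(r)}=m_n^{(r)}+a_nE\Big[-r\lambda(x_n)z_n^r+\binom r2v(x_n)z_n^{r-2}\Big]+o(a_n)(1+E|z_n|^r).\tag{6}$$
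Here and below, the term containing $\binom r2$ is absent when $r=1$.

(iii) *The moments are bounded.* Let $r\ge2$ be even and let $V=\sup v<\infty$. Comparing leading coefficients gives a constant $C$ such that, for all real $z$,
$$-r\gamma z^r+\binom r2Vz^{r-2}+\frac\gamma2(1+z^r)\le C-\gamma z^r.$$
Hence (2) and (6) give $m_{n+1}^{(r)}\le(1-\gamma a_n)m_n^{(r)}+Ca_n$ for large $n$. By the Lemma, every even moment of $z_n$ is bounded in $n$, and therefore so is every absolute moment.

(iv) *The moments converge.* Since $|x_n|\le|g(x_n)|=a_n^{1/2}|z_n|$, stage (iii) shows that $x_n\to0$ in probability. If $\varphi$ is bounded, Borel and continuous at $0$, it follows that $E[(\varphi(x_n)-\varphi(0))^2]\to0$. By Schwarz's inequality and (iii),
$$E[\varphi(x_n)z_n^k]=\varphi(0)\,m_n^{(k)}+o(1),\qquad k=0,1,2,\dots.\tag{7}$$
Using this with $\varphi=\lambda$ and $\varphi=v$, we can write (6) as
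$$m_{n+1}^{(r)}=(1-r\lambda(0)a_n)\,m_n^{(r)}+a_n\Big[\binom r2\sigma^2m_n^{(r-2)}+o(1)\Big].$$
By the Lemma and induction on $r$, the limits $m^{(r)}=\lim_n m_n^{(r)}$ exist and satisfy
$$m^{(0)}=1,\qquad m^{(1)}=0,\qquad m^{(r)}=(r-1)\tau^2m^{(r-2)}.$$
These are the moments of $N(0,\tau^2)$. Finally, (7) with $k=r$ and $\varphi(x)=(x/g(x))^r$, $\varphi(0)=1$, shows that $a_n^{-r/2}E[x_n^r]$ has the same limit $m^{(r)}$. Convergence in distribution follows by the method of moments. ∎

REMARK 1. Theorem 1 contains both of Chung's theorems. Our (A) is his (0), (I) and (II). Our (B) is the weakening of his (V) mentioned in his footnote 4.

His Theorem 6 is case (C1) with $c=1$ and $s=1-\epsilon$. His restriction on $\epsilon$ is not needed, since any $\epsilon\in(0,1)$ is allowed.

His Theorem 9 is case (C2) with $s=1$, where the limiting variance of $n^{1/2}x_n$ is $c\tau^2=\sigma^2c^2/(2\alpha_1c-1)$. Indeed, his hypotheses confine $M(x)/x$ between two positive constants: near $0$ by (I), near infinity by (VI), and in between by (0), (II) and local boundedness. His condition $2Kc>1$ is our $\kappa<K$.

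REMARK 2. In the second case Chung allows an arbitrary random $x_1$. In both cases, convergence in distribution extends to such an $x_1$ by conditioning on it and using bounded convergence.

For the moments, integrability of $x_1$ must be understood in [1] as well. To see this, take $M(x)=x$, $a_n=3/(4n)$, and independent standard normal errors that are independent of $x_1$. Then $x_n$ is a nonzero multiple of $x_1$ plus an independent normal variable, so it lacks every moment that $x_1$ lacks.

**5. Consequences.** In the bounded case with $a_n=c/n$ and $2\alpha_1c>1$, Theorem 1 shows that all moments of $n^{1/2}x_n$ tend to those of $N(0,\sigma^2c^2/(2\alpha_1c-1))$. For these $c$, and under (A) and (B), this answers the question about the steps $c/n$ raised in Section 2 of [1].

Chung also determines the order of the moments without (B), and in the second case with only finitely many moments. These results follow from the same recursion. Let $\gamma$ and $V$ be as above, and put $v_0=\inf v$.

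THEOREM 2. *Let $p\ge2$ be even. Assume (A) and either (C1) or (C2), the moment conditions in (C2) being required only up to order $p$. Then for even $r$ with $2\le r\le p$,*
$$\limsup_{n\to\infty} a_n^{-r/2}E[x_n^r]\le1\cdot3\cdots(r-1)\Big(\frac V{2\gamma}\Big)^{r/2}.\tag{1}$$
*If $p\ge4$, then also*
$$\frac{v_0}{2(\alpha_1-\kappa)}\le\liminf_{n\to\infty}\frac{E[x_n^2]}{a_n}\le\limsup_{n\to\infty}\frac{E[x_n^2]}{a_n}\le\frac V{2(\alpha_1-\kappa)}.\tag{2}$$

PROOF. Stages (i)–(iii) do not use (B), and for a given $r$ they use no moment of order above $r$. So for even $r\le p$ the sequence $m_n^{(r)}$ is bounded, and (4.6) gives
$$m_{n+1}^{(r)}\le(1-r\gamma a_n)m_n^{(r)}+a_n\Big[\binom r2Vm_n^{(r-2)}+o(1)\Big].$$
The Lemma, induction on $r$, and $|x|\le|g(x)|$ yield (1).

If $p\ge4$, then (4.7) holds for $k=2$, and (4.6) becomes
$$m_{n+1}^{(2)}=(1-2\lambda(0)a_n)m_n^{(2)}+a_n\big(E[v(x_n)]+o(1)\big).$$
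Apply the Lemma to $m_n^{(2)}$ and to $-m_n^{(2)}$, and return to $x_n$ by (4.7). This proves (2). ∎

If $v_0>0$ and $p\ge4$, Lyapunov's inequality now shows that $E|x_n|^r$ has exact order $a_n^{r/2}$ for $2\le r\le p$. Under (C1) we thus recover Theorem 5 of [1]. Under (C2) with $s=1$ we have $\gamma\ge K-1/(2c)$, so (1) gives Chung's Theorem 7 with his constants, and (2) gives his Theorem 8 with four moments in place of six.
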